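# Termination of Kernel-$k$-means Needs the Whole Euclidesation Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $-\sigma_*$ be the smallest eigenvalue of the kernel matrix of a dissimilarity on $m$ points. Kłopotek [9] showed that adding $2\sigma$, with $\sigma\ge\sigma_*$, to the squared dissimilarities makes them Euclidean and preserves the optimal clustering. He concluded that kernel-$k$-means may be run without testing embeddability. We show that, for the algorithm itself, no fixed fraction of this constant can be spared. For every $k\ge2$ and $\varepsilon>0$ we construct metrics, with distances 1 and 2 only, on which kernel-$k$-means has a cycle of length $2^{\Omega(m)}$ for every $\sigma\in[0,(1-\varepsilon)\sigma_*]$. For every fixed rational $\gamma\in[0,1)$, deciding whether the algorithm stops with $\sigma=\gamma\sigma_*$ is PSPACE-complete on such metrics. For $\gamma\ge1$ it always stops on them after polynomially many iterations.

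## 1 The Problem

Kernel-$k$-means reads nothing but a kernel matrix. It can therefore be started on any table of dissimilarities, Euclidean or not. The usual repair for a non-Euclidean table, called *euclidesation* in [9], adds a constant $2\sigma$ to all squared dissimilarities between distinct points. We call this the *shift* by $\sigma$, and we write $\sigma_*$ for the least shift that makes the table Euclidean.

A shift changes the cost of all partitions into $k$ clusters by the same amount, so the objective function cannot tell one shift from another. The iteration can. A large shift binds each point to its current cluster, which is a reason to keep $\sigma$ small. Three questions arise.

1. Does the algorithm stop if the shift is omitted, as the conclusion of [9] would allow?
2. Is some smaller shift sufficient, for instance the value $\sigma_*/2$ corrected in [9], or a value tuned to the data?
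3. If a run does not stop, is it at least caught in a short oscillation that can be recognized efficiently?

In Section 5 we answer all three in the negative, for all shifts up to $(1-\varepsilon)\sigma_*$. In this whole range, kernel-$k$-means with any fixed $k\geq 2$ can simulate an arbitrary one-dimensional cellular automaton, using a constant number of data points per cell. The data are metrics with two distance values.

Sections 3 and 4 recall the algorithm and the result of [9]. Section 6 illustrates the basic mechanism numerically. Section 7 proves the matching positive results at $\sigma_*$ and just below it. We begin with the earlier work.

## 2 The Background

The additive constant goes back to Lingoes [10]. Its harmlessness for the $k$-means objective was shown by Roth et al. [12]. Hathaway and Bezdek [8] use it, under the name $\beta$-spread, in relational fuzzy clustering. Dhillon, Guan and Kulis [2] cluster a graph with adjacency matrix $A$ by kernel-$k$-means on $A+\rho I$, where $\rho$ is taken large enough to guarantee convergence. The damage done by a large diagonal, and ways of reducing it, are studied by Greene and Cunningham [6].

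It is known that an indefinite kernel can spoil convergence. The closest earlier result we know is due to Hammer and Hasenfuss [7], who give a small pseudo-Euclidean configuration on which the iteration oscillates. We know of no earlier bound showing that cycle lengths grow with $m$, and of no hardness result for termination.

There is in fact a good reason to expect only short cycles. For two clusters of equal size, an iteration is a parallel update of a threshold network with symmetric weights. By the theorem of Goles and Olivos [4], such a network has only cycles of length 1 and 2. Our construction escapes this theorem by letting the cluster sizes vary.

In Euclidean space every run stops, but it may be long. Arthur and Vassilvitskii [1] and Vattani [15] gave superpolynomial and exponential lower bounds, and Roughgarden and Wang [13] proved that predicting the output is PSPACE-complete. These constructions use a growing number of clusters. Manthey et al. [11] treat single-point moves with $k=2$. The phenomenon studied here is different. Our runs can be infinite, and they occur on inputs for which the Euclidean algorithm is provably fast (Theorem 3).

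We borrow two ideas. Driving the layers of a symmetric network by a clock, so that information flows one way, is used by Goles, Montealegre, Salo and Törmä [3], whose clock comes from an asynchronous update schedule. Firing squad synchronization [16] lets us stop all parts of the construction at once.

## 3 Kernel-$k$-means

Let $K$ be a symmetric $m\times m$ matrix. For a non-empty set $C$ of points put $\mathbf c=\mathbf 1_C/|C|$. The kernel trick expresses the squared distance from a point $p$ to the center of $C$ as
$$\delta_K(p,C)=(\mathbf e_p-\mathbf c)^TK(\mathbf e_p-\mathbf c).$$
A *clustering* is a partition into numbered clusters. In one *iteration*, all points simultaneously go to a cluster minimizing $\delta_K(p,\cdot)$. A point stays if its own cluster is a minimizer, and other ties go to the lowest number. Empty clusters are discarded. The run *stops* when no point moves. Ties and empty clusters never occur in our lower bounds.

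The run does not change if $K$ is multiplied by a positive number, or replaced by a matrix with the same quadratic form on $\mathbf 1^\perp$. For two clusters $C,C'$ we have
$$\delta_K(p,C')-\delta_K(p,C)=(2\mathbf e_p-\mathbf c-\mathbf c')^TK(\mathbf c-\mathbf c').\tag{1}$$
An iteration has *margin* $\mu$ if, for every point, the best cluster beats every other cluster by at least $\mu/m$.

For $k=2$, describe the clusters $C_+,C_-$ by $\mathbf x\in\{\pm1\}^m$, and let $s$ be the mean of $\mathbf x$. Then
$$\mathbf c_+-\mathbf c_-=\frac{2(\mathbf x-s\mathbf 1)}{m(1-s^2)},\qquad \mathbf c_++\mathbf c_-=\frac{2(\mathbf 1-s\mathbf x)}{m(1-s^2)}.$$
If $K\mathbf 1=\mathbf 0$, equation (1) becomes
$$\delta_K(p,C_-)-\delta_K(p,C_+)=\frac{4\big((K\mathbf x)_p+\theta\big)}{m(1-s^2)},\qquad \theta=\frac{s}{1-s^2}\cdot\frac{\mathbf x^TK\mathbf x}{m}.\tag{2}$$
We call $(K\mathbf x)_p+\theta$ the *field* at $p$. Its sign is the next value of $x_p$.

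## 4 Kłopotek's formulation of the euclidesation

Let $D$ be a dissimilarity matrix, that is, a symmetric non-negative matrix with zero diagonal. Let $D_{sq}$ be its entrywise square, and put
$$H=I-\tfrac1m\mathbf 1\mathbf 1^T,\qquad F=-\tfrac12HD_{sq}H,\qquad \sigma_*=-\lambda_{\min}(F)\ge0.$$
The shift by $\sigma\ge 0$ replaces the kernel matrix $F$ by $F+\sigma H$.

**Theorem 1** ([9, Theorems 5 and 6]; see also [10, 12]). *For $\sigma\ge\sigma_*$ the shifted dissimilarity is Euclidean. For every $\sigma$, the shift increases the cost $\sum_C\sum_{p\in C}\delta(p,C)$ of each partition into $k$ clusters by $\sigma(m-k)$.*

The statement of Gower and Legendre [5, Theorem 7], as quoted and corrected in [9], amounts to taking $\sigma=\sigma_*/2$.

Our examples come from graphs. For a simple graph $G$ with adjacency matrix $A$, let $D(G)$ be the metric in which adjacent vertices are at distance 1 and all other pairs are at distance 2. Then $D_{sq}=4(\mathbf 1\mathbf 1^T-I)-3A$. On $\mathbf 1^\perp$ the shifted kernel has the quadratic form of $\frac32A+(2+\sigma)I$. So running the algorithm on $D(G)$ with shift $\sigma$ is the same as running it on
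$$A+\rho I,\qquad \rho=\tfrac13(4+2\sigma).\tag{3}$$
This is the graph kernel of [2]. The same computation gives
$$\sigma_*\le\tfrac32|\lambda_{\min}(A)|.\tag{4}$$

## 5 Sharpness of the corrected constant

**Theorem 2.** *Fix $k\ge2$.*

1. *For every $\varepsilon\in(0,1]$ there are a constant $b$ and graphs $G_N$, $N\ge3$, with $m=bN$ vertices and degrees at most $3b$, with the following property. The metric $D(G_N)$ has $\sigma_*>0$, and for every shift $\sigma\in[0,(1-\varepsilon)\sigma_*]$ kernel-$k$-means has a cycle through at least $2^{N}$ distinct partitions.*
2. *For every rational $\gamma\in[0,1)$ the following problem is PSPACE-complete, even for graphs of bounded degree: given $G$ and an initial clustering, decide whether kernel-$k$-means on $D(G)$ with shift $\gamma\sigma_*$ stops.*

There are at most $k^m$ clusterings, so the length $2^{\Omega(m)}$ in point 1 is optimal up to the constant in the exponent.

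We first simulate a cellular automaton by some symmetric matrix, paying no attention to its spectrum. We then turn that matrix into a single graph that reproduces the simulation under all the required shifts.

### Simulation by an indefinite matrix

Let the points be $\mathbb Z_N\times T$, with $T$ finite and $N\geq 3$. The sets $\{i\}\times T$ are the *cells*. A clustering is *even* if each cluster has the same positive number of points in every cell.

A family of symmetric rational matrices on these sets is *local* if:

- all blocks $(i,i)$ equal one fixed matrix;
- all blocks $(i,i+1)$ equal another fixed matrix;
- blocks between distinct non-adjacent cells vanish.

The two fixed matrices do not depend on $N$.

A cellular automaton has a finite state set $Q$ and a rule $f:Q^3\to Q$. Its orbits on $\mathbb Z_N$ are given by $\xi^{t+1}_i=f(\xi^t_{i-1},\xi^t_i,\xi^t_{i+1})$. We distinguish a state $*\in Q$. An orbit is *regular* if $\xi^0$ does not contain $*$, and the first configuration containing $*$, if there is one, consists only of $*$.

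**Lemma 1.** *For every $k\ge2$ and every automaton there are a local family $M$ and an injective, polynomial-time encoding of configurations $\xi$ by $k$-clusterings $\mathcal C(\xi)$ such that the following holds for every regular orbit.*

- *The run on $M$ from $\mathcal C(\xi^0)$ consists of even clusterings and has margin 1 throughout. Each cluster contains a point that never moves.*
- *If $*$ appears, the run stops.*
- *Otherwise the run is at $\mathcal C(\xi^t)$ at time $4t$, and at other times it is not at any $\mathcal C(\xi)$.*

*Proof.* Let first $k=2$.

**The points.** Cell $i$ contains four *clock groups* $Z_i,W_i,O_i^+,O_i^-$ of $g$ points each, where $g$ is a large constant. It also contains two points $v^+,v^-$ for each of the following *gates* $v$. Here $a,a',a''$ range over $Q$.

| gate $v$ | inputs $\mathrm{In}(v)$ | threshold $\tau_v$ |
|---|---|---|
| $(i,0,a)$ | $(i,3,a)$ | 1 |
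| $(i,1,(a,a',a''))$ | $(i-1,0,a),\ (i,0,a'),\ (i+1,0,a'')$ | 3 |
| $(i,2,a)$ | all $(i,1,\mathbf a)$ with $f(\mathbf a)=a$ | 1 |
| $(i,3,a)$ | $(i,2,a)$ | 1 |
| the *brake* $h_i$ | $(i,2,*)$ | 1 |

The second coordinate of a gate is its *layer* $\ell\in\mathbb Z_4$. Brakes belong to no layer. Let $\mathrm{Out}(v)$ be the set of gates having $v$ as an input, and let $\Gamma=\max_v(|\mathrm{In}(v)|+|\mathrm{Out}(v)|)$.

**The matrix.** For a real vector $\mathbf x$, let $\bar x(\cdot)$ denote its mean over a group. Define the linear forms
$$z_i=\bar x(Z_i)-\tfrac12\big(\bar x(O_i^+)+\bar x(O_i^-)\big),\qquad w_i=\bar x(W_i)-\tfrac12\big(\bar x(O_i^+)+\bar x(O_i^-)\big),$$
$$o_i=\tfrac12\big(\bar x(O_i^+)-\bar x(O_i^-)\big),\qquad y_v=\tfrac14(x_{v^+}-x_{v^-})+\tfrac12o_i\quad(v\text{ in cell }i).$$
The four *phases* $(z^{(\ell)},w^{(\ell)})$, for $\ell=0,1,2,3$, are $(1,1)$, $(-1,1)$, $(1,-1)$, $(-1,-1)$. For a gate $v$ of cell $i$ and layer $\ell$ put
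$$L_v=2\sum_{v'\in\mathrm{In}(v)}y_{v'}-(2\tau_v-1)o_i+\Gamma\big(z^{(\ell-1)}z_i+w^{(\ell-1)}w_i-2o_i\big).$$
For a brake, omit the last term. Let $\mathbf u_i=(z_i,w_i,o_i,y_{h_i})^T$, and define the symmetric matrix $M$ by
$$\mathbf x^TM\mathbf x=g\sum_i\mathbf u_i^TS\mathbf u_i+80\sum_vy_vL_v,\qquad S=\begin{pmatrix}-12&-2&7&3\\-2&-2&-1&0\\7&-1&42&-3\\3&0&-3&12\end{pmatrix}.\tag{5}$$
This family is local. All the linear forms vanish at $\mathbf 1$, so $M\mathbf 1=\mathbf 0$ and (2) applies.

Call a clustering *proper* if:

- all $O_i^+$ lie in $C_+$ and all $O_i^-$ lie in $C_-$;
- all points of all $Z_i$ have one sign $z$, and all points of all $W_i$ have one sign $w$;
- each pair $(x_{v^+},x_{v^-})$ is either $(1,-1)$, so that $y_v=1$ and $v$ is *on*, or $(-1,1)$, so that $y_v=0$ and $v$ is *off*;
- all brakes have the same value $\eta\in\{0,1\}$.

A proper clustering is even, and all its $\mathbf u_i$ equal $\mathbf u=(z,w,1,\eta)^T$.

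**The clock.** Consider a proper clustering and write $S\mathbf u=(\psi_1,\dots,\psi_4)^T$. The constants in the error terms below depend only on the automaton. A cell has $4g+O(1)$ points, so
$$s=\frac{z+w}{4}+O(1/g),\qquad \frac{\mathbf x^TM\mathbf x}{m}=\frac{\mathbf u^TS\mathbf u}{4}+O(1/g).$$
Since $z+w\in\{0,\pm2\}$, it follows that
$$\theta=\tfrac1{12}(z+w)\,\mathbf u^TS\mathbf u+O(1/g).$$
The vector $M\mathbf x$ is half the gradient of (5). Hence, up to $O(1/g)$, the field equals
$$\psi_1+\theta\ \text{ on }Z_i,\qquad \psi_2+\theta\ \text{ on }W_i,\qquad -\frac{\psi_1+\psi_2}{2}\pm\Big(\frac{\psi_3}{2}+\frac{\psi_4}{4}\Big)+\theta\ \text{ on }O_i^\pm.$$
Without the error terms, the values are as follows.

| phase | $\eta$ | $S\mathbf u$ | $\theta$ | $Z$ | $W$ | $O^+$ | $O^-$ | next phase |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | $(-7,-5,48,0)$ | 6 | −1 | 1 | 36 | −12 | 1 |
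| 1 | 0 | $(17,-1,34,-6)$ | 0 | 17 | −1 | 7.5 | −23.5 | 2 |
| 2 | 0 | $(-3,-1,50,0)$ | 0 | −3 | −1 | 27 | −23 | 3 |
| 3 | 0 | $(21,3,36,-6)$ | −2 | 19 | 1 | 2.5 | −30.5 | 0 |
| 3 | 1 | $(24,3,33,6)$ | −2 | 22 | 1 | 2.5 | −33.5 | 0 |
| 0 | 1 | $(-4,-5,45,12)$ | 8 | 4 | 3 | 38 | −13 | 0 |

Fix $g\ge14$ so large that the errors in $\theta$ and in these fields are at most $1/2$. In the six listed situations the groups $O_i^\pm$ then stay in place and the phase changes as shown.

**The gates.** The field at $v^\pm$ is $\pm\varphi_v/4+\theta$, where
$$\varphi_v=40\Big(L_v+2\sum_{v'\in\mathrm{Out}(v)}y_{v'}\Big)$$
if $v$ is not a brake, and
$$\varphi_{h_i}=g(3z-3+12\eta)+40\big(2y_{(i,2,*)}-1\big).$$
In the first case $\varphi_v/40$ is an odd integer. In the second case the first summand is either 0 or at least $6g\ge 84$ in absolute value. So $|\varphi_v|\ge40$ in both cases, while $|\theta|\le8.5$. The points $v^+,v^-$ therefore go to opposite clusters, and $v$ is on after the iteration exactly when $\varphi_v>0$. This gives three rules.

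(a) If the phase is not $\ell-1$, every gate of layer $\ell$ is off after the iteration, because $\varphi_v/40\le2\Gamma-1-2\Gamma<0$.

(b) Suppose the phase is $\ell-1$, the gate $v$ lies in layer $\ell$, and all of $\mathrm{Out}(v)$ is off. Then $v$ is on after the iteration exactly when at least $\tau_v$ of its inputs are on.

(c) A brake that is on stays on. A brake $h_i$ that is off turns on exactly when $z=1$ and $(i,2,*)$ is on.

In the six situations all fields are at least $1/2$ in absolute value, so the margin is at least 2 by (2).

**The run.** Let $\mathcal C(\xi)$ be the proper clustering of phase 0 in which exactly the gates $(i,0,\xi_i)$ are on.

Suppose the phase is $\ell$ and only gates of layer $\ell$ are on. The outputs of layer $\ell+1$ are brakes or lie in layer $\ell+2$, so they are off. Rule (b) thus governs layer $\ell+1$, and rule (a) switches off the other layers. Consequently, if the run is at $\mathcal C(\xi^t)$ at time $4t$, the gates that are on are
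$$(i,1,(\xi^t_{i-1},\xi^t_i,\xi^t_{i+1}))\ \text{ at time }4t+1,\qquad (i,2,\xi_i^{t+1})\ \text{ at time }4t+2.$$
If $\xi^{t+1}$ contains no $*$, the brakes stay off and two more iterations give $\mathcal C(\xi^{t+1})$.

Otherwise, by regularity, all brakes turn on together at time $4t+3$, so the clustering is still proper. By the last two rows of the table, the phase is 0 from time $4t+4$ on. By (a), layers $0,2,3$ are off from time $4t+5$ on. By (b), layer 1 is off from time $4t+6$ on. The run then stops.

**More clusters.** For $k>2$, let $R_0$ be the largest absolute row sum of the matrix just built. Add $k-2$ points to each cell, with diagonal entry $3R_0+1$ and zeros elsewhere in their rows and columns. The $j$-th new points of all cells form a new cluster $E_j$.

Consider $\delta_M(p,C)-M_{pp}=-2(M\mathbf c)_p+\mathbf c^TM\mathbf c$. For $C=C_\pm$ its absolute value is at most $3R_0/N$. For $C=E_j$ it equals $-(3R_0+1)/N$ if $p\in E_j$, and $(3R_0+1)/N$ otherwise. So the clusters $E_j$ never change, the old points move as before, and the margin is at least 1. ∎

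### One graph for all shifts

A known shift could be cancelled by subtracting it from the diagonal in advance. To cancel an unknown shift, we form a product of many copies of the data, each prepared for a different value. The initial clustering selects the copy that runs. The copies act in essentially orthogonal subspaces, so their negative eigenvalues do not accumulate.

**Lemma 2.** *Let $M$ be a local family on $\mathbb Z_N\times T$, and let $\varepsilon\in(0,1]$. There are integers $q,b$ and a rational $\beta>0$, independent of $N$, together with graphs $G_N$ and surjections $\pi_0,\dots,\pi_q:V(G_N)\to\mathbb Z_N\times T$, computable in time polynomial in $N$, such that:*

1. *$G_N$ has $bN$ vertices and degrees at most $3b$.*
2. *For every $\sigma\in[0,(1-\varepsilon)\sigma_*]$, where $\sigma_*$ refers to $D(G_N)$, some $j\in\{0,\dots,q\}$ satisfies $|\rho/\beta-j|\le\frac12$, with $\rho$ as in (3).*
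3. *For such $\sigma$ and $j$, suppose an iteration on $M$ takes an even clustering $\mathcal C$ to $\mathcal C'$ with margin 1. Then an iteration on $D(G_N)$ with shift $\sigma$ takes $\pi_j^{-1}\mathcal C$ to $\pi_j^{-1}\mathcal C'$, without ties.*

*Proof.* Let $n=|T|$. Multiply $M$ by $5n$. In the iterations considered, the best cluster then wins by at least $5/N$. Let $R$ be the largest absolute row sum of the rescaled matrix, so that $\|M\|_2\le R$. Choose $q\ge1$ with
$$(1-\varepsilon)\big(q+R+R\sqrt{q+1}+1\big)\le q.\tag{6}$$

**The product.** Let $\Omega=\mathbb Z_N\times T^{q+1}$ and $\pi_j(i,a_0,\dots,a_q)=(i,a_j)$. The maps $U_j\mathbf y=n^{-q/2}\,\mathbf y\circ\pi_j$ are isometries into $\mathbb R^\Omega$. Let $\Pi$ be the orthogonal projection on $\mathbb R^{\mathbb Z_N\times T}$ that averages over each cell. Then
$$U_j\Pi=U_0\Pi,\qquad U_l^TU_j=\Pi\quad(l\ne j).\tag{7}$$
Define the local family
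$$P=\sum_{j=0}^qU_j\big(M-\Pi M\Pi-j(I-\Pi)\big)U_j^T.$$
By (7),
$$PU_j\boldsymbol\alpha=U_j(M-jI)\boldsymbol\alpha\qquad\text{whenever }\Pi\boldsymbol\alpha=\mathbf 0.\tag{8}$$

We bound the spectrum of $P$ from below. For a unit vector $\mathbf x\in\mathbb R^\Omega$ put $\mathbf y=\Pi U_j^T\mathbf x$, which does not depend on $j$, and $\mathbf y_j=(I-\Pi)U_j^T\mathbf x$. By (7), the subspaces $U_0(\operatorname{im}\Pi)$ and $U_j(\ker\Pi)$, $0\le j\le q$, are mutually orthogonal. Hence $\|\mathbf y\|^2+\sum_j\|\mathbf y_j\|^2\le1$, and by Cauchy–Schwarz $2\|\mathbf y\|\sum_j\|\mathbf y_j\|\le\sqrt{q+1}$. Therefore
$$\mathbf x^TP\mathbf x=\sum_j\big(\mathbf y_j^TM\mathbf y_j-j\|\mathbf y_j\|^2+2\mathbf y^TM\mathbf y_j\big)\ge-q-R-R\sqrt{q+1}.\tag{9}$$

**Non-negative entries.** Let $\omega$ be a positive integer, independent of $N$, bounding the absolute values of the entries of $P$. Let $\mathbf 1_i$ be the indicator of cell $i$ of $\Omega$, and put
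$$P'=P+\omega\sum_i(\mathbf 1_i+\mathbf 1_{i+1})(\mathbf 1_i+\mathbf 1_{i+1})^T.$$
This family is local and has entries in $[0,3\omega]$. The added matrix is positive semidefinite and annihilates vectors with zero sum on every cell. So (8) and the lower bound (9) hold for $P'$ too.

**The graph.** Fix $\zeta>0$ and $a\in[0,1]$. For all large $r$ there is a symmetric $r\times r$ zero-one matrix $B_a$ with zero diagonal such that both the spectral norm and the row sums of $B_a-a\mathbf 1\mathbf 1^T$ are at most $\zeta r$ in absolute value. Indeed, a random graph with edge probability $a$ qualifies with probability tending to 1. For the row sums this is Hoeffding's inequality. For the norm it follows from $\mathbb E\operatorname{tr}(B_a-\mathbb EB_a)^4=O(r^3)$ and Markov's inequality. We take $B_0=0$.

Let $\zeta=1/(18\omega n^{q+1})$. The entries of $P'/(3\omega)$ come from a finite set independent of $N$. Fix one $r\ge9\omega$ that serves all of them, and replace each entry $a$ by the block $B_a$. The result is the adjacency matrix $A$ of a simple graph $G_N$ on $\Omega\times\{1,\dots,r\}$. It satisfies point 1 with $b=n^{q+1}r$, and it is assembled from finitely many fixed blocks. Extend each $\pi_j$ by ignoring the last coordinate.

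Put $\beta=r/(3\omega)\ge3$ and write
$$A/\beta=P'\otimes\tfrac1r\mathbf 1\mathbf 1^T+E.$$
Each block row of $E$ has at most $3n^{q+1}$ non-zero blocks. The norm and the row sums of each block are bounded by $3\omega\zeta$. Hence
$$\|E\|_2\le\tfrac12,\qquad \|E(\mathbf x\otimes\mathbf 1)\|_\infty\le\tfrac12\|\mathbf x\|_\infty\quad(\mathbf x\in\mathbb R^\Omega).\tag{10}$$

**The range of shifts.** By (9) and (10), $|\lambda_{\min}(A)|\le\beta(q+R+R\sqrt{q+1}+1)$. For $0\le\sigma\le(1-\varepsilon)\sigma_*$, formulas (3), (4) and (6) give
$$0<\rho/\beta\le\frac4{3\beta}+q<q+\frac12.$$
This proves point 2.

**The iteration.** Every fibre of $\pi_j$ has $\kappa=n^qr$ elements. Take clusters $C\neq C'$ of $\mathcal C$, with preimages $\tilde C,\tilde C'$, and put $\boldsymbol\alpha=\mathbf c-\mathbf c'$. Evenness gives $\Pi\boldsymbol\alpha=\mathbf 0$ and $\|\boldsymbol\alpha\|_\infty\le1/N$. Moreover $\tilde{\mathbf c}-\tilde{\mathbf c}'=\kappa^{-1}\boldsymbol\alpha\circ\pi_j$.

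Let $K=(A+\rho I)/\beta$. From (8), (10) and $|\rho/\beta-j|\le\frac12$ we obtain
$$K(\tilde{\mathbf c}-\tilde{\mathbf c}')=\kappa^{-1}\big((M\boldsymbol\alpha)\circ\pi_j+\mathbf d\big),\qquad\|\mathbf d\|_\infty\le1/N.$$
The vector $2\mathbf e_p-\tilde{\mathbf c}-\tilde{\mathbf c}'$ has $\ell_1$-norm at most 4. If $C$ is the best cluster for $\pi_j(p)$, then (1) yields
$$\kappa\big(\delta_K(p,\tilde C')-\delta_K(p,\tilde C)\big)\ge\delta_M(\pi_j(p),C')-\delta_M(\pi_j(p),C)-\frac4N\ge\frac1N.$$
This proves point 3. ∎

### Proof of Theorem 2

*Point 1.* We use a binary counter. Each cell holds a constant marker, a digit $a_i\in\{0,1\}$ and a carry $c_i\in\{0,1\}$. Only cell 0 is marked. A marked cell takes the input $u_i=1$, and any other cell takes $u_i=c_{i-1}$. The new digit and carry are determined by $a_i'+2c_i'=a_i+u_i$. Add a state $*$ that is never reached.

The number $\sum_{i=0}^{N-1}2^i(a_i+2c_i)$ increases by 1 modulo $2^N$ at every step. So the eventual period of the orbit is a multiple of $2^N$. By Lemma 1, the corresponding run on $M$ enters a cycle whose length is a multiple of $4\cdot2^N$. Its clusterings are distinct as partitions, because each cluster has a point that never moves. Lemma 2 carries this cycle to $G_N$ for every $\sigma\in[0,(1-\varepsilon)\sigma_*]$. Finally, $\sigma_*>0$, since there is a cycle at $\sigma=0$ and Euclidean runs stop (Theorem 3 below).

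*Point 2, membership.* For rational $a$, we have $\sigma_*\le a$ exactly when $F+aI$ is positive semidefinite, and $\sigma_*<a$ exactly when it is positive definite. Both can be tested in polynomial time. Every comparison made by the algorithm is the sign of an affine function of $\sigma_*$ with rational coefficients of polynomial length. We can therefore simulate $k^m$ iterations exactly in polynomial space, and this decides whether the run stops.

*Point 2, hardness.* We use the firing squad theorem [16]. It provides a one-dimensional automaton with a quiescent, a general and a firing state, in which a quiescent line stays quiescent. On a line of any length, started with the general at the left end and all other cells quiescent, all cells enter the firing state at the same time, and none enters it earlier.

Fix a deterministic linear bounded automaton with a PSPACE-complete language, for example a padded version of the true quantified Boolean formulas. Write its tape, with end markers, around $\mathbb Z_N$. One track of a cellular automaton simulates the machine. A second track carries a quiescent firing squad on the line delimited by the markers. If the machine accepts, its head walks to the left end and creates the general there. A cell that would fire enters the state $*$ instead. The orbit is regular, and $*$ appears exactly when the input is accepted.

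Apply Lemmas 1 and 2 to this fixed automaton, with $\varepsilon=1-\gamma$. Given an input, build $G_N$ and find the index $j$ belonging to $\sigma=\gamma\sigma_*$, using the comparisons above. Output $G_N$ with the clustering $\pi_j^{-1}\mathcal C(\xi^0)$. This takes polynomial time, and the run stops exactly when the input is accepted. ∎

## 6 A numerical example

The clock of Lemma 1 can be exhibited on its own, under the halved constant $\sigma_*/2$. Take four groups $Z,W,O^+,O^-$ of 100 points each. Let the squared distance between two distinct points depend on their groups according to
$$\begin{pmatrix}100&46&26&46\\46&100&54&58\\26&54&100&98\\46&58&98&100\end{pmatrix}.$$
The largest distance is less than twice the smallest, so this is a metric.

On $\mathbf 1^\perp$ the kernel matrix has the eigenvalue 50 and the three eigenvalues $100(\lambda-22)+50$, where $\lambda^3+2\lambda^2-477\lambda-978=0$. The smallest root is $\lambda\approx-21.8126$, so $\sigma_*\approx4331.3$. With $\sigma=\sigma_*/2$, the differences $\delta(p,C_-)-\delta(p,C_+)$ are as follows, to one decimal place.

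| current $C_+$ | $p\in Z$ | $p\in W$ | $p\in O^+$ | $p\in O^-$ |
|---|---|---|---|---|
| $Z\cup W\cup O^+$ | −1.1 | 1.5 | 48.2 | −16.2 |
| $W\cup O^+$ | 16.8 | −0.8 | 9.2 | −25.2 |
| $Z\cup O^+$ | −2.8 | −1.2 | 27.2 | −23.2 |
| $O^+$ | 25.1 | 1.1 | 5.5 | −42.9 |

The positive entries of each row make up $C_+$ in the next row, and the last row leads back to the first. The run has period four, which is impossible for a symmetric threshold network updated in parallel.

## 7 $k$-means at and just below the corrected constant

At $\sigma_*$ the behaviour described in Theorem 2 disappears. Termination in Euclidean space is classical. A polynomial bound needs a little care, because the shift may be irrational and the gain from moving a point may be very small.

**Theorem 3.** *Let $D_{sq}$ have integer entries at most $\Delta$, and let $\sigma\ge\sigma_*$. For every $k$ and every initial clustering, at most $k(\Delta m^8+1)$ iterations move a point. For the metrics $D(G)$ one may take $\Delta=4$.*

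*Proof.* The shifted data are Euclidean. The decrease in cost during an iteration therefore equals
$$\sum_p(\text{gain of }p\text{ with respect to the old centers})+\sum_{\hat C}|\hat C|\cdot\|\text{displacement of the center}\|^2,\tag{11}$$
where $\hat C$ runs over the new non-empty clusters. All terms are non-negative.

Let a point move from $C$ to $C'$, and let $\hat C'$ be the new version of $C'$. Denote the sizes of these three sets by $x,y,z$. The gain of the point is $a-\sigma u>0$, where
$$u=\frac1x+\frac1y,\qquad a\in\frac{\mathbb Z}{x^2y^2}.$$
The squared displacement of the center of $C'$ is $a'+\sigma v\ge0$, where
$$v=\|\hat{\mathbf c}'-\mathbf c'\|^2\in\frac{\mathbb Z}{yz},\qquad a'=(\hat{\mathbf c}'-\mathbf c')^TF(\hat{\mathbf c}'-\mathbf c')\in\frac{\mathbb Z}{y^2z^2}.$$
For the denominators we used $\mathbf t^TF\mathbf t=-\sum_{p<p'}t_pt_{p'}d_{pp'}^2$, valid for $\mathbf t\perp\mathbf 1$. We have $0<u,v\le2$, since $\hat C'\ne C'$. Hence (11) is at least
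$$\tfrac12\big(v(a-\sigma u)+u(a'+\sigma v)\big)=\tfrac12(va+ua').$$
The shift has cancelled. The number $va+ua'$ is positive and lies in $\mathbb Z/(x^2y^3z^2)$, so the cost drops by at least $m^{-7}/2$.

While no cluster vanishes, the unshifted cost drops by the same amount, by Theorem 1. That cost lies in $[0,\Delta m/2]$, so there are at most $\Delta m^8$ such iterations in a row. Clusters vanish in at most $k-1$ iterations. ∎

It remains to ask whether the interval $[0,(1-\varepsilon)\sigma_*]$ in Theorem 2 can be replaced by $[0,\sigma_*)$. For two clusters, non-termination can persist on the whole of this interval, but long cycles cannot.

**Theorem 4.** *Let $k=2$.*

1. *There is a graph $G$ on six vertices with $\sigma_*=1$ such that one and the same pair of distinct partitions forms a cycle for every $\sigma\in[0,\sigma_*)$.*
2. *For every dissimilarity with $\sigma_*>0$ there is $\sigma_0<\sigma_*$ such that, for $\sigma\in(\sigma_0,\sigma_*)$, every cycle has length at most two.*

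*Proof.* 1. This is an oscillation of the kind found in [7]. Let $G$ consist of the 4-cycle $1,2,3,4$ and two isolated vertices $5,6$. The least eigenvalue of $A$ is $-2$, with an eigenvector orthogonal to $\mathbf 1$. So $\sigma_*=1$, and $\sigma<1$ means $\rho<2$.

Take $C_+=\{1,3,5\}$ or $C_+=\{2,4,5\}$. By (1) with $K=A+\rho I$, the difference $\delta_K(p,C_-)-\delta_K(p,C_+)$ equals $\frac23(\rho-2)x_p$ on the 4-cycle and $\frac23\rho x_p$ on the isolated vertices. The two clusterings therefore alternate.

2\. The gain from moving a point has the form $a-\sigma u$ with $u>0$, and there are finitely many such functions. Choose $\sigma_0$ so that none of them vanishes on $(\sigma_0,\sigma_*)$. For $\sigma$ in this interval, a point moves exactly when $a-\sigma_*u\ge0$.

A cycle is thus also a run in the Euclidean embedding belonging to $\sigma_*$, with the convention that tied points move. The Euclidean cost does not increase along it, so it is constant. By (11), both centers are fixed and every moving point has gain zero. The points that move in any iteration are then exactly those equidistant from these two fixed centers. Two iterations restore the clustering. ∎

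## 8 Concluding remarks

The constant of [9, 10] was introduced as the threshold of embeddability. On metrics with distances 1 and 2 it is also a threshold for the algorithm. With the shift $\gamma\sigma_*$, every run stops in polynomial time if $\gamma\ge1$. For each fixed rational $\gamma\in[0,1)$, cycles of length $2^{\Omega(m)}$ occur and termination is PSPACE-complete. Invariance of the optimum under shifts thus does not justify running kernel-$k$-means on a matrix whose embeddability has not been checked.

Watching for negative squared distances to the centers, which is what triggers the shift in [8], does not detect these cycles. In the runs of Theorem 2,
$$\delta(p,C)\ge2\Big(1-\frac1{|C|}\Big)-\frac{9b}{|C|},\qquad |C|\ge N,$$
so all these distances are positive for large $N$.

Our lower bounds are worst-case statements. The constant $b$ is very large, and the initial clustering is chosen adversarially and depends on the shift. We make no claim about random initialization. The bounds concern the batch iteration run until no point moves. One can always force a stop by quitting when the cost fails to decrease, as in [14], but the clustering returned then need not assign points to their nearest centers.
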